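\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{deflem}[theo]{Definition \& Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exem}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}

\title{Affine arithmetic without cyclic unrolling:\\
invariants for stable filters, and relative completeness\\ for polynomial loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault and Putot proved that fixpoint iteration on perturbed affine forms converges for every stable linear filter, provided the loop is unrolled some number $q$ of times between two joins. We give a program-independent join, computed by linear programming in a coarser order, for which $q=1$ suffices. On every stable filter the iteration \emph{stops} on an inductive invariant, which initial unrolling and a small inflation parameter make arbitrarily precise.

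The result extends to polynomial loops without tests whose midpoint trajectory converges. If affine arithmetic can certify some zonotopic invariant with a positive margin, for some $q$, then the iteration finds one with $q=1$, given enough initial unrolling and a small enough inflation.

The change of order is necessary. In the original order, filters of order $n\ge2$ with time constant $\tau\ge3$ need $q=(n-1)\tau(\ln\tau+\ln\ln\tau+O(1))$ in the worst case. All results are in real arithmetic.
\end{abstract}

\noindent\textbf{Keywords:} abstract interpretation, zonotopes, numerical loops

\section{Introduction}

To verify a numerical loop, one must bound its variables over an unbounded number of iterations. Affine arithmetic \cite{CS} suits the body of the loop: it is exact on linear operations and keeps first-order correlations through products. The difficulty lies at the head of the loop. There an abstract interpreter \cite{CC} must join successive iterates, and zonotopes have no least upper bounds. What is lost in each join is fed back into the loop, and can make the analysis of a stable program diverge.

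Goubault and Putot \cite{GP08} defined a join $\nabla$ on perturbed affine forms. Their main theorem says that, for each stable linear recursive filter, there is a $q$ such that joining once every $q$ passes gives iterates with a finite limit. It gives no estimate of $q$, and the limit is reached only asymptotically. Arbitrary precision is announced without proof, and non-linear loops are left open. Their later framework \cite{GP09} introduces a relational order, in which the iteration ends with $\top$ or tends to a post-fixpoint. Methods designed for linear systems \cite{Feret,Monniaux,RKKM} give accurate bounds, but do not apply to a general loop body.

In this article we use a join whose loss can only decrease along the iteration. Cyclic unrolling is then needed only when the program itself settles on a cycle.

\paragraph{Contributions}
The new scheme has two parameters besides $q$: a number $i$ of initial unrollings and an inflation $\eta>0$.

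For stable filters, and all stable affine loops, it stops with $q=1$, for \emph{every} $i\ge0$ and \emph{every} $\eta>0$. We bound the number of steps, and the distance from the invariant to the reachable states (Theorem~\ref{thm:linear}).

Our main result, Theorem~\ref{thm:main}, covers all polynomial loops without tests. For each $q$, the scheme stops for large $i$ and small $\eta$ if and only if affine arithmetic can certify, with a positive margin, some invariant of the $q$-fold body. If such an invariant exists for one $q$, and the trajectory with all uncertain quantities at their midpoints converges, then $q=1$ works. As $i\to\infty$ and $\eta\to0$, the result is as precise as unrolling without any join. To our knowledge, no completeness theorem of this kind was known for non-linear loops in zonotopic domains.

Finally, we sharpen the theorem of \cite{GP08} for the original scheme. For filters that depend on their input we characterize the values of $q$ that work. We find the worst-case threshold up to its second-order term, and prove the announced precision with an explicit $q$ (Proposition~\ref{prop:criterion} and Theorem~\ref{thm:threshold}).

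\paragraph{Contents}
Section~\ref{sec:problem} describes the programs and recalls the scheme of \cite{GP08}. Section~\ref{sec:order} orders affine forms by seminorms and defines the join. Section~\ref{sec:iteration} proves the termination theorems, and Section~\ref{sec:price} treats the original order. Related work and open questions are in Section~\ref{sec:conclusion}.

\section{The problem}\label{sec:problem}

Throughout, $\norm{\cdot}$ is the maximum norm of a vector and the maximum absolute row sum of a matrix. We write $\rho(M)$ for the spectral radius and $|M|$ for the entrywise absolute value.

\subsection{The loops under study}

A \emph{polynomial loop} has $d$ real state variables and repeats forever a body without tests. Each instruction of the body defines a new value, which is one of the following:
\begin{itemize}
\item an input, read afresh in a given interval;
\item an affine combination of earlier values and of read-only parameters;
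\item the product of two earlier values.
\end{itemize}
Then $d$ of the values become the next state. The initial state and the parameters are affine functions of an unknown $\varepsilon\in[-1,1]^p$. The loop is \emph{affine} if it has no product. It then acts on the state through a matrix $A$, and is \emph{stable} if $\rho(A)<1$.

Setting $\varepsilon=0$ and all inputs to their midpoints turns the body into a polynomial map $f:\R^d\to\R^d$. The resulting run $y_k=f^k(y_0)$ is the \emph{nominal trajectory}.

A \emph{filter} of order $n$ is the affine loop
\begin{equation}\label{eq:filter}
x_{k+n}=\sum_{j=0}^{n-1}a_jx_{k+j}+\sum_{j=0}^{n}b_je_{k+j},
\qquad |e_k-\mu|\le\omega\quad(k\ge0),
\end{equation}
with state $(x_k,\dots,x_{k+n-1},e_k,\dots,e_{k+n-1})$. Its matrix $A$ is block triangular. One diagonal block is a nilpotent shift. The other is the companion matrix $A_0$ of $\chi(z)=z^n-\sum_ja_jz^j$.

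\begin{exem}\label{ex:filter}
The running example of \cite{GP08} is
\[
x_{k+2}=1.4x_{k+1}-0.7x_k+0.7e_{k+2}-1.3e_{k+1}+1.1e_k,\qquad e_k\in[0,1].
\]
Its roots have modulus $\sqrt{0.7}$. It is analyzed there with $q=5$ and $q=16$.
\end{exem}

\subsection{Affine arithmetic on the body}

An \emph{abstract state} is a vector of affine forms, written as a pair of matrices $X=(C,G)$ with one row per variable. The \emph{central part} $C$ has $1+p$ columns: the center $c$, and the coefficients of the \emph{frozen} symbols $\varepsilon_1,\dots,\varepsilon_p$. The matrix $G$ has finitely many columns, one for each of the other noise symbols, which we call \emph{free}. We put
\[
\gamma_\varepsilon(X)=\{C(1,\varepsilon)^{T}+G\zeta:\ \norm\zeta\le1\},\qquad
\gamma(X)=\bigcup_{\varepsilon}\gamma_\varepsilon(X).
\]
The family $\gamma_\varepsilon$ records the relations between the current state and the initial data. We set $\norm X=\norm{[C,G]}$, which is the largest norm of a point of $\gamma(X)$. A set of abstract states is \emph{bounded} if $\norm X$ is bounded on it.

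The transfer function $F$ of the body is a composition of steps of two kinds. An \emph{affine step} is
\[
(C,G)\mapsto(LC+C^\circ,\ [LG,G^\circ])
\]
with fixed matrices $L,C^\circ,G^\circ$. This covers inputs, affine combinations and the final selection of the state.

A \emph{product step} appends the product of coordinates $u$ and $w$, by the rule of \cite{CS,GP08}. Let $v_*$ be the unit vector of the new coordinate. Let $r_u$ be the radius of the form $u$, that is, the sum of the absolute values of its frozen and free coefficients. The center becomes $(c,c_uc_w)$. Every other column $v$ becomes
\[
J_cv=(v,\ c_wv_u+c_uv_w),
\]
and a new free column $r_ur_wv_*$ is added.

These steps are sound for each $\gamma_\varepsilon$, and affine steps are exact. By the chain rule, $F$ acts as follows.
\begin{itemize}
\item It maps the center $c$ to $f(c)$.
\item It multiplies the existing free columns by the Jacobian $Df(c)$.
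\item It multiplies each frozen column by $Df(c)$ and adds a polynomial function of $c$.
\end{itemize}
In particular, the central part of $F(X)$ is a polynomial function of the central part of $X$. We write $U_0$ for the initial abstract state and $U_k=F^k(U_0)$ for the unrolled execution. The center of $U_k$ is $y_k$.

\subsection{Perturbed forms and cyclic unrolling}\label{sec:old}

A \emph{perturbed form} of \cite{GP08} is $\hat x=\alpha_0+\sum_{j\ge1}\alpha_j\varepsilon_j+\beta\varepsilon_U$ with $\beta\ge0$, where $\varepsilon_U$ is not shared between variables. We use forms with finitely many terms. They are ordered, variable by variable, by
\[
\hat x\le\hat x'\iff\sum_{j\ge0}|\alpha_j-\alpha'_j|\le\beta'-\beta .
\]
The \emph{shift} $!$ replaces the $\varepsilon_U$ of each variable by a fresh symbol.

The form $\hat x\nabla\hat x'$ has as $j$-th coefficient, $j\ge1$, the number of least absolute value between $\alpha_j$ and $\alpha'_j$. Its center and perturbation are chosen so that its interval is the hull of the two intervals. It is an upper bound: its $j$-th coefficient lies between $0$ and $\alpha_j$, so $\hat x\le\hat x\nabla\hat x'$ reduces to the inclusion of the intervals.

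The $(i,q,\nabla)$-scheme is
\[
X_0=U_i,\qquad X_{k+1}=X_k\,\nabla\,F^q(!X_k).
\]
The theorem we improve states that for each stable filter there is a $q$ for which the $(0,q,\nabla)$-scheme converges.

\section{Ordering affine forms by seminorms}\label{sec:order}

The order $\le$ compares coefficients symbol by symbol. A symbol created in one pass therefore cannot stand for a symbol created in another. We allow this for free symbols.

\subsection{Inclusion and substitution}

If $N$ is a seminorm and $M$ a matrix, $N(M)$ denotes the sum of $N$ over the columns of $M$. A seminorm is \emph{simple} if it has the form $v\mapsto|\langle w,v\rangle|$ with $w$ real. With $I_j$ the $j$-th column of the identity, the triangle inequality gives
\begin{equation}\label{eq:rows}
N(M)\le\sum_j\Big(\sum_l|M_{jl}|\Big)N(I_j)\le\norm M\,N(I).
\end{equation}

\begin{deflem}\label{lem:order}
Let $X=(C,G)$ and $Y=(C',G')$. We write $X\subseteq Y$ if $\gamma_\varepsilon(X)\subseteq\gamma_\varepsilon(Y)$ for all $\varepsilon$. We write $X\sqsubseteq Y$ if
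\[
[C-C',G]=G'\Gamma\quad\text{for some matrix $\Gamma$ with }\norm\Gamma\le1 .
\]
Consider the inequality
\begin{equation}\label{eq:order}
N(C-C')+N(G)\le N(G').
\end{equation}
\begin{enumerate}
\item $X\subseteq Y$ if and only if \eqref{eq:order} holds for all simple seminorms.
\item $X\sqsubseteq Y$ if and only if \eqref{eq:order} holds for all seminorms.
\item For vectors of perturbed forms, $X\le Y$ implies $!X\sqsubseteq{!Y}$.
\end{enumerate}
In particular $\sqsubseteq$ is a preorder, and it implies $\subseteq$.
\end{deflem}

The relation $\subseteq$ is the order of \cite{GP09}, except that the symbols created inside the loop are all free here. The relation $\sqsubseteq$ is a known sufficient test for the inclusion of zonotopes \cite{ST}. Item 2 is a variant of Blackwell's criterion for comparing experiments \cite{Blackwell}.

\begin{proof}
1. Let $N=|\langle w,\cdot\rangle|$. The support function of $\gamma_\varepsilon(X)$ at $w$ is $\langle w,C(1,\varepsilon)^T\rangle+N(G)$. Compare it with that of $\gamma_\varepsilon(Y)$, and maximize the difference over $\varepsilon$ and the sign of $w$.

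2. Let $M=[C-C',G]$, with columns $m_l$, and let $g'_j$ be the columns of $G'$. If $M=G'\Gamma$ with $\norm\Gamma\le1$, then $N(M)\le\sum_jN(g'_j)\sum_l|\Gamma_{jl}|\le N(G')$. Otherwise $M$ can be separated from the compact convex set $\{G'\Gamma:\norm\Gamma\le1\}$. This gives vectors $w_l$ with
\[
\sum_l\langle w_l,m_l\rangle>\max_{\norm\Gamma\le1}\sum_{j,l}\Gamma_{jl}\langle w_l,g'_j\rangle=\sum_j\max_l|\langle w_l,g'_j\rangle| .
\]
The seminorm $N=\max_l|\langle w_l,\cdot\rangle|$ then violates \eqref{eq:order}.

3. Write $!X=(C,[H,\diag\beta])$ and $!Y=(C',[H',\diag\beta'])$, with $H$ and $H'$ indexed by the same symbols. The left side of \eqref{eq:order} is at most $N(H')+N([C-C',H-H',\diag\beta])$. Row $j$ of the last matrix has absolute sum at most $\beta'_j$. By \eqref{eq:rows}, the last term is at most $N(\diag\beta')$.
\end{proof}

\subsection{Distance and compactness}

For a matrix $H$, let $X\oplus H=(C,[G,H])$. For a number $t\ge0$, let $X\oplus t=X\oplus tI$. In the language of Section~\ref{sec:old}, this adds $t\varepsilon_U$ to each variable and shifts. Let $\NN$ be the set of seminorms with $N(I)=1$; every nonzero seminorm is a multiple of one of them. Define
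\begin{equation}\label{eq:delta}
\delta(X,Y)=\min\{t\ge0:X\sqsubseteq Y\oplus t\}
=\min_{\norm\Gamma\le1}\norm{[C-C',G]-G'\Gamma}.
\end{equation}
This is a linear program of size polynomial in the sizes of $X$ and $Y$.

By Lemma~\ref{lem:order}, $\delta(X,Y)$ is the positive part of $\sup_{N\in\NN}\big(N(C-C')+N(G)-N(G')\big)$. Hence $\delta$ satisfies the triangle inequality. The same lemma shows that $\oplus$ is monotone for both preorders, and that it can be cancelled:
\begin{equation}\label{eq:cancel}
X\oplus(s+t)\sqsubseteq Y\oplus t\quad\Longrightarrow\quad X\oplus s\sqsubseteq Y .
\end{equation}

\begin{lemm}\label{lem:compact}
For every bounded sequence $(X_k)$ and every $t>0$, there are $k<l$ with $\delta(X_l,X_k)\le t$.
\end{lemm}

No bound on the number of symbols is assumed.

\begin{proof}
By \eqref{eq:rows}, the elements of $\NN$ are $1$-Lipschitz. So $\NN$ is compact for the uniform distance on the unit cube, by the Arzel\`a--Ascoli theorem. Write $X_k=(C_k,G_k)$. On $\NN$, the function $N\mapsto N(G_k)$ is bounded by $\norm{X_k}$. It is Lipschitz with constant the sum of the norms of the columns of $G_k$, which is at most $d\norm{X_k}$. By the same theorem, along a subsequence these functions converge uniformly and the $C_k$ converge. Take two late terms of this subsequence.
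\end{proof}

\subsection{Properties of the transfer function}

For $X=(C,G)$ we abbreviate $N(G)$ to $X[N]$.

\begin{lemm}\label{lem:transfer}
Let $F$ be the transfer function of a polynomial loop.
\begin{enumerate}
\item $F$ is monotone for $\sqsubseteq$ and for $\subseteq$.
\item $F$ maps bounded sets to bounded sets, and is Lipschitz for $\delta$ on each of them.
\item Let $X,Y,Z$ have the same central part, with $X\sqsubseteq Y$, and let $0\le\theta\le1$. If
\[
Z[N]\le(1-\theta)X[N]+\theta Y[N]
\]
for all seminorms $N$, then the same holds for $F(Z),F(X),F(Y)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Each step preserves equality of central parts. So the three properties together pass to compositions, and it suffices to treat one step. For an affine step they follow by replacing $N$ with $N\circ L$, which is simple when $N$ is. Consider a product step.

1. Let $X=(C,G)$ be below $Y=(C',G')$, and put $\Delta=c-c'$. Primes refer to $Y$. Applying \eqref{eq:order} to the simple seminorms $|v_u|$ and $|v_w|$ gives
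\[
|\Delta_u|+r_u\le r'_u,\qquad|\Delta_w|+r_w\le r'_w .
\]
The new centers differ by $J_{c'}\Delta+\Delta_u\Delta_wv_*$. For every frozen or free column $v$ of $X$,
\[
J_cv=J_{c'}v+(\Delta_wv_u+\Delta_uv_w)v_* .
\]
Put $N'=N\circ J_{c'}$, which is simple when $N$ is. For the images of $X$ and $Y$, the left side of \eqref{eq:order} is at most
\[
N'(C-C')+N'(G)+\big(|\Delta_u\Delta_w|+|\Delta_w|r_u+|\Delta_u|r_w+r_ur_w\big)N(v_*).
\]
The bracket equals $(|\Delta_u|+r_u)(|\Delta_w|+r_w)$. So the sum is at most $N'(G')+r'_ur'_wN(v_*)$, which is the right side of \eqref{eq:order} for the images.

2. Boundedness is clear. Let $t=\delta(X,Y)$, which is at most $\norm X+\norm Y$. By item 1, $F(X)\sqsubseteq F(Y\oplus t)$. The states $F(Y\oplus t)$ and $F(Y)$ have the same central part, and
\[
F(Y\oplus t)[N]-F(Y)[N]=t\,N(J_{c'})+t\,(r'_u+r'_w+t)N(v_*).
\]
By \eqref{eq:rows} this is $O(t)$, uniformly for $N(I)=1$ and $X,Y$ in a bounded set.

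3. The three states share $J_c$, and $F(Z)[N]=Z[N\circ J_c]+r^Z_ur^Z_wN(v_*)$. The hypothesis bounds the first term. Applied to $|v_u|$, it gives $r^Z_u\le(1-\theta)r_u+\theta r'_u$, and likewise for $w$. Hence
\[
r^Z_ur^Z_w\le(1-\theta)r_ur_w+\theta r'_ur'_w-\theta(1-\theta)(r'_u-r_u)(r'_w-r_w).
\]
The subtracted term is nonnegative because $X\sqsubseteq Y$.
\end{proof}

\subsection{The join operator}

\begin{defi}
For $\eta>0$, let
\[
X\sqcup_\eta Y=Y\oplus\max\{\eta,\delta(X,Y)\}.
\]
\end{defi}

This is an upper bound of $X$ and $Y$ for $\sqsubseteq$. It keeps the forms of the newer operand $Y$, and adds the least uniform perturbation of size at least $\eta$ that covers $X$ in this order. It uses no information about the program. The floor $\eta$ is borrowed from the inflation technique of interval analysis \cite{Rump}.

\section{Iteration and termination}\label{sec:iteration}

\subsection{The scheme and its perturbations}

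\begin{defi}\label{def:inv}
An abstract state $X$ is a \emph{strict $q$-invariant} if, for some $i\ge0$ and $t>0$,
\[
U_i\subseteq X\qquad\text{and}\qquad F^q(X)\oplus t\subseteq X .
\]
\end{defi}

All reachable states are then covered by $U_0,\dots,U_{i-1}$ and $X,F(X),\dots,F^{q-1}(X)$. For $q=1$, each set $\gamma_\varepsilon(X)$ is an inductive invariant in the usual sense. The definition uses true inclusion, whereas the scheme below only tests $\sqsubseteq$.

\begin{defi}
The $(i,q,\sqcup_\eta)$-scheme computes
\[
X_0=U_i,\qquad X_{k+1}=X_k\sqcup_\eta F^q(X_k).
\]
It stops and returns $X_k$ as soon as $F^q(X_k)\oplus\eta/2\sqsubseteq X_k$.
\end{defi}

The iterates increase, so a returned state is a strict $q$-invariant. In proofs we let $X_k$ be defined for all $k$, ignoring the stop. We write
\[
\Phi_t(X)=F(X)\oplus t
\]
for the body perturbed by a noise of size $t$. The next lemma is the reason for our choice of join.

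\begin{lemm}\label{lem:waste}
Let $q=1$ and $t_k=\max\{\eta,\delta(X_k,F(X_k))\}$.
\begin{enumerate}
\item The sequence $(t_k)$ is nonincreasing. Hence $X_k\sqsubseteq\Phi_{t_0}^k(X_0)$ for all $k$.
\item If $\delta(X_{k+1},X_k)\le\eta/2$, then the stopping test holds at step $k$.
\item If $(X_k)$ is bounded, the scheme stops.
\end{enumerate}
\end{lemm}

\begin{proof}
1. Since $X_k\sqsubseteq X_{k+1}$ and $F$ is monotone,
\[
X_{k+1}=F(X_k)\oplus t_k\sqsubseteq F(X_{k+1})\oplus t_k .
\]
So $t_{k+1}\le t_k$. The second claim follows by induction.

2. We have $F(X_k)\oplus\eta\sqsubseteq X_{k+1}\sqsubseteq X_k\oplus\eta/2$. Apply \eqref{eq:cancel}.

3. Lemma~\ref{lem:compact} gives $k<l$ with $X_{k+1}\sqsubseteq X_l\sqsubseteq X_k\oplus\eta/2$. Apply item 2.
\end{proof}

\subsection{Termination for linear filters}

\begin{theo}\label{thm:linear}
Consider an affine loop with matrix $A$, for instance a filter of any order. Let $i\ge0$ and $\eta>0$ be arbitrary. The $(i,1,\sqcup_\eta)$-scheme stops if and only if $\rho(A)<1$. In that case:
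\begin{enumerate}
\item it stops no later than the first $k$ with $\norm{A^k}\,\delta(X_1,X_0)\le\eta/2$;
\item every point of the invariant it returns is within distance
\[
\max\big\{\eta,\ \norm{A^i}\,\delta(U_0,U_1)\big\}\ \sum_{j\ge0}\norm{A^j}
\]
of a state that the program can reach.
\end{enumerate}
\end{theo}

\begin{proof}
Suppose the test holds at $(C,G)$. Let $w$ be a complex left eigenvector of $A$, with eigenvalue $\lambda$, and take the seminorm $N(v)=|w^Tv|$. The test gives $|\lambda|N(G)+\frac\eta2N(I)\le N(G)$. As $N(I)>0$, we get $|\lambda|<1$.

Now let $\rho(A)<1$. Up to the order of the columns, $F(X\oplus H)=F(X)\oplus AH$. Put $s=\delta(X_1,X_0)$. We claim that
\[
X_{k+1}\sqsubseteq X_k\oplus sA^k .
\]
This holds for $k=0$. To pass to $k+1$, apply $F$, then add $t_{k+1}$ on the left and $t_k\ge t_{k+1}$ on the right. By \eqref{eq:rows}, $\delta(X_{k+1},X_k)\le s\norm{A^k}$, which tends to $0$. Lemma~\ref{lem:waste} gives termination and item 1.

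Applying $F^i$ to $U_0\sqsubseteq U_1\oplus\delta(U_0,U_1)$ shows that $t_0$ is at most the maximum in item 2. Moreover
\[
X_k=U_{i+k}\oplus[\,t_{k-1}I,\ t_{k-2}A,\ \dots,\ t_0A^{k-1}\,].
\]
Every $t_j$ is at most $t_0$, and $\gamma(U_{i+k})$ is exactly the set of states at time $i+k$. This proves item 2.
\end{proof}

So the $(0,1,\sqcup_\eta)$-scheme, with no unrolling of either kind, bounds every stable filter. The distance in item 2 tends to $0$ as $i\to\infty$ and $\eta\to0$. It concerns the whole state, and thus the relations between variables as well as their ranges.

\subsection{Completeness for polynomial loops}

For a non-linear loop, we first see what a bounded abstract execution says about the concrete one. Write $x\sim x'$ if $\sum_k\norm{f^k(x)-f^k(x')}<\infty$. This is an equivalence relation on $\R^d$.

\begin{lemm}\label{lem:nominal}
Suppose $(\Phi_t^k(Y))_k$ is bounded for some $t>0$, and let $c_k$ be its centers.
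\begin{enumerate}
\item There is $m_0\ge1$ such that $\norm{Df^m(c_j)}\le1/4$ for all $m\ge m_0$ and $j\ge1$.
\item There is $a>0$ such that, for all $j\ge0$, $\norm{x-c_j}\le a$ implies $x\sim c_j$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $T(k,j)=Df^{k-j}(c_j)$. The free columns of $\Phi_t^k(Y)$ include those of $t\,T(k,j)$ for $1\le j\le k$. So there is a constant $K$ with $\sum_{j=1}^k\norm{T(k,j)}\le K$ for all $k$. For $j\ge1$, the chain rule gives
\[
(m+1)\norm{T(j+m,j)}\le\sum_{l=j}^{j+m}\norm{T(j+m,l)}\,\norm{T(l,j)}\le K^2 .
\]
This proves item 1.

Fix $m=m_0$. The $c_j$ are bounded, so there is $a>0$ such that $\norm{Df^m}\le1/2$ within distance $a$ of each $c_j$, $j\ge1$. If $\norm{x-c_j}\le a$, induction gives $\norm{f^{lm}(x)-c_{j+lm}}\le2^{-l}a$. As $f$ is Lipschitz on bounded sets, $x\sim c_j$. Decreasing $a$ covers $j=0$, by continuity of $f$.
\end{proof}

\begin{theo}\label{thm:main}
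For every polynomial loop and every $q\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a strict $q$-invariant.
\item[(b)] The sequence $(\Phi_t^k(U_0))_k$ is bounded for some $t>0$, and the nominal subsequence $(y_{kq})_k$ converges.
\item[(c)] For every $\kappa>0$ there are $i_0$ and $\eta_0>0$ such that, for all $i\ge i_0$ and $0<\eta\le\eta_0$, the $(i,q,\sqcup_\eta)$-scheme stops and returns a state $X$ with
\[
U_i\sqsubseteq X\sqsubseteq U_i\oplus\kappa .
\]
\end{enumerate}
Moreover, the first condition in (b) implies the second for some $q$.

In particular, if the nominal trajectory converges and a strict $q$-invariant exists for some $q$, then (c) holds with $q=1$.
\end{theo}

The precision in (c) is optimal up to $\kappa$: every abstract state $Y$ that contains $U_i$ satisfies $X\subseteq Y\oplus\kappa$.

\begin{proof}
Clearly (c) implies (a).

\medskip\noindent\emph{(a) implies (b).}
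Let $U_i\subseteq X$ and $F^q(X)\oplus t\subseteq X$. For fixed $m$ and $Y$, Lemma~\ref{lem:transfer}(2) shows that $\delta(\Phi_s^m(Y),F^m(Y))\to0$ as $s\to0$. So for small $s>0$,
\[
\Phi_s^q(X)\subseteq F^q(X)\oplus t\subseteq X,\qquad
\Phi_s^{i+q}(U_0)\subseteq F^q(U_i)\oplus t\subseteq X .
\]
By monotonicity, the $\Phi_s$-orbit of every $Y\subseteq X$ is bounded, and so is that of $U_0$.

Let $\Omega=\gamma_0(X)$, a convex set. Each $x\in\Omega$ is the center of a state $Y\subseteq X$: keep the frozen columns of $X$ and take no free column. By Lemma~\ref{lem:nominal}(2), the classes of $\sim$ in $\Omega$ are relatively open. As $\Omega$ is connected, there is only one. Both $y_i$ and $y_{i+q}$ lie in $\Omega$, since $U_i\subseteq X$ and $U_{i+q}\subseteq X$. Therefore $\sum_k\norm{y_{k+q}-y_k}<\infty$, and $(y_{kq})$ converges.

\medskip\noindent\emph{The first condition in (b) gives some $q$.}
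The sequence $(y_k)$ is bounded, so two of its terms $y_j$ and $y_{j+q}$ are within the distance $a$ of Lemma~\ref{lem:nominal}. Then $y_j\sim y_{j+q}$, and $(y_{kq})$ converges as before.

\medskip\noindent\emph{(b) implies (c).} We proceed in four steps.

\emph{Step 1: reduction.} Since $F^q(X)\oplus t\sqsubseteq\Phi_t^q(X)$, condition (b) holds with $q=1$ for the body $F^q$ started at any of $U_0,\dots,U_{q-1}$. Treating each residue of $i$ modulo $q$ separately, we may assume $q=1$.

Then $y_k$ has a limit $y^*$. By Lemma~\ref{lem:nominal}(1), $\norm{Df(y^*)^{m_0}}\le1/4$, so $\rho(Df(y^*))<1$. Each frozen column of $U_k$ obeys a recurrence $v_{k+1}=Df(y_k)v_k+b_k$ with $b_k$ convergent, and hence converges. Writing $U_k=(C_k,G_k)$, we get $C_k\to C^*$. By continuity, $F$ maps states with central part $C^*$ to states with central part $C^*$.

\emph{Step 2: a lower and an upper sequence.} Let $R>t$ bound all the $\norm{\Phi_t^k(U_0)}$. Fix $j\ge1$ with $\norm{C_j-C^*}\le t/2$, and put
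\[
P_0=(C^*,0),\quad P_k=F^k(P_0),\qquad
W_0=(C^*,G_j)\oplus t/2,\quad W_l=\Phi_t^l(W_0).
\]
By \eqref{eq:rows} and \eqref{eq:order}, $U_j\sqsubseteq W_0\sqsubseteq U_j\oplus t\sqsubseteq\Phi_t^j(U_0)$. So $U_{j+l}\sqsubseteq W_l$ and $\norm{W_l}\le R$. The state $P_0$ is below every state with central part $C^*$. Hence $P_k\sqsubseteq F^k(W_{l-k})\sqsubseteq W_l$ for $k\le l$, and
\begin{equation}\label{eq:gap}
0\le W_l[N]-P_k[N]\le R\qquad(N\in\NN,\ k\le l).
\end{equation}
For $k\le l$ and $0\le\theta\le1$, let $\mathcal S(k,l,\theta)$ be the set of states $Z$ with central part $C^*$ such that
\[
Z[N]\le(1-\theta)P_k[N]+\theta W_l[N]\qquad(N\in\NN).
\]
Let $Z$ be in this set. Since $F(W_l)[N]=W_{l+1}[N]-t$, Lemma~\ref{lem:transfer}(3) gives
\[
F(Z)[N]\le(1-\theta)P_{k+1}[N]+\theta W_{l+1}[N]-\theta t .
\]
The slack $\theta t$ can absorb a perturbation or, by \eqref{eq:gap}, be used to decrease $\theta$:
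\begin{align}
\Phi_{\theta t}(Z)&\in\mathcal S(k+1,\,l+1,\,\theta),\label{eq:absorb}\\
F(Z)&\in\mathcal S(k+1,\,l+1,\,\theta(1-t/R)).\label{eq:shrink}
\end{align}
Also by \eqref{eq:gap},
\begin{equation}\label{eq:near}
Z\sqsubseteq P_k\oplus\theta R .
\end{equation}

\emph{Step 3: the unrolled execution settles.} Put $\theta_k=(1-t/R)^k$. As $W_l\in\mathcal S(0,l,1)$, \eqref{eq:shrink} gives $F^k(W_l)\in\mathcal S(k,l+k,\theta_k)$. Both $U_{j+l+k}$ and $P_{l+k}$ are below $F^k(W_l)$. So \eqref{eq:near} gives
\begin{equation}\label{eq:upper}
U_i\sqsubseteq P_k\oplus\theta_kR\quad(i\ge j+k),\qquad
P_m\sqsubseteq P_k\oplus\theta_kR\quad(m\ge k).
\end{equation}
In the other direction, $\delta(P_0,U_{i-k})\le\norm{C^*-C_{i-k}}$, and $F^k$ is Lipschitz on bounded sets. So for each fixed $k$,
\begin{equation}\label{eq:lower}
\delta(P_k,U_i)\to0\qquad(i\to\infty).
\end{equation}
By the triangle inequality, $\limsup_i\delta(U_i,U_{i+1})\le\theta_kR$ for every $k$. Thus $\delta(U_i,U_{i+1})\to0$.

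\emph{Step 4: the iterates stay close.} Choose $k$ such that $\theta=\theta_k$ satisfies $3\theta R\le\kappa$, and put $\eta_0=\theta t$. Choose $i_0\ge j+k$ such that, for $i\ge i_0$,
\[
\delta(U_i,U_{i+1})\le\theta t\qquad\text{and}\qquad\delta(P_k,U_i)\le\theta R .
\]
This is possible by Step 3. Run the scheme with $i\ge i_0$ and $\eta\le\eta_0$. Then $t_0\le\theta t$, and $X_0=U_i$ is below $Z=F^k(W_{i-j-k})\in\mathcal S(k,i-j,\theta)$. By Lemma~\ref{lem:waste}(1), then \eqref{eq:absorb} with \eqref{eq:near}, then \eqref{eq:upper}, we have for all $m$
\[
X_m\sqsubseteq\Phi_{\theta t}^m(Z)\sqsubseteq P_{k+m}\oplus\theta R\sqsubseteq P_k\oplus2\theta R\sqsubseteq U_i\oplus\kappa .
\]
The iterates are bounded, so the scheme stops by Lemma~\ref{lem:waste}(3), and its result satisfies (c).
\end{proof}

The thresholds $i_0$ and $\eta_0$ need not be known. Interleaving the runs for all $i,q$ and all $\eta=2^{-l}$ finds a strict invariant whenever there is one. The next statement has a hypothesis on the concrete program only.

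\begin{coro}\label{cor:local}
Suppose the nominal trajectory of a polynomial loop converges to a point $y^*$ with $\rho(Df(y^*))<1$. If the radii of the inputs, parameters and initial values are small enough, their midpoints being fixed, then (c) holds with $q=1$.
\end{coro}

\begin{proof}
Let $J=Df(y^*)$, choose $m$ with $\norm{J^m}\le1/2$, and put $E=2[I,J,\dots,J^{m-1}]$. For $N\in\NN$ we have $N(E)\ge2$ and
\[
N(JE)=N(E)-2+2N(J^m)\le N(E)-1 .
\]
Let $X$ have center $y^*$, zero frozen columns and free part $sE$.

Suppose first that all radii are zero. Then $F(X)$ has the same central part as $X$, and free part $[sJE,H]$ with $\norm H=O(s^2)$. So $F(X)\oplus s/2\sqsubseteq X$ for some small $s>0$. Also $U_i$ is the point $y_i$, so $U_i\oplus s\sqsubseteq X$ for some large $i$.

Fix $s$ and $i$. The entries of $F(X)$ and $U_i$ depend continuously on the noise coefficients of the inputs, parameters and initial values. For small radii both relations therefore persist, with half the margins. Thus (a) holds.
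\end{proof}

\begin{exem}
Take $x\leftarrow x^2+e$ with $|e|\le\omega$, from $x=0$. The map $\Phi_t$ sends the radius $r$ to $r^2+\omega+t$. So (b) holds exactly when $\omega<1/4$, and the program itself is bounded exactly when $\omega\le1/4$. The invariants of (c) tend to $[-r^*,r^*]$ with $r^*=(1-\sqrt{1-4\omega})/2$, whereas the true lower bound is $-\omega$. This gap comes from the product rule, and is already present in $U_i$.

Take now $x\leftarrow x^2-1$ from $x=0$, which alternates between $0$ and $-1$. Corollary~\ref{cor:local}, applied to two copies of the body, gives a strict $2$-invariant. By Theorem~\ref{thm:main}, strict $q$-invariants exist exactly for even $q$.
\end{exem}

\section{The price of the original order}\label{sec:price}

We return to filters and to the scheme of Section~\ref{sec:old}. A \emph{post-fixpoint} is a vector $X$ of perturbed forms with $F^q(!X)\le X$, where the symbols created by the shift and by the inputs do not occur in $X$.

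\subsection{The unrolling factors that work}

The condition below is the classical one for interval iterations \cite{AH}. The proposition shows that the relations kept by $\nabla$, or by any other join for $\le$, do not relax it.

\begin{prop}\label{prop:criterion}
Consider a stable filter with $\omega>0$ and some $b_j\ne0$. For all $i\ge0$ and $q\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] the $(i,q,\nabla)$-scheme converges;
\item[(b)] there is a post-fixpoint;
\item[(c)] $\rho(|A_0^q|)<1$.
\end{enumerate}
If they fail, the iterates are unbounded. The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) hold without the assumptions on $\omega$ and $b$.
\end{prop}

\begin{proof}
Let $M=A^q$. By the block structure, $\rho(|M|)=\rho(|A_0^q|)$. Let $g$ be the column created by one input, and put $w=\sum_{j<q}|A^jg|$. If $X$ has perturbation vector $\beta$, the absolute coefficients of the new symbols in $F^q(!X)$ sum to $|M|\beta+w$.

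The iterates involve only the symbols of $X_0$. Their coefficients move monotonically towards $0$, and their intervals increase. So they converge if and only if they are bounded. Passing to the limit in $F^q(!X_k)\le X_{k+1}$ shows that a limit is a post-fixpoint. Thus (a) implies (b).

A post-fixpoint satisfies $\beta\ge|M|\beta+w$. Suppose $\rho(|M|)\ge1$, and let $\ell\ne0$ be a nonnegative left eigenvector for this eigenvalue. Multiplying by $\ell$ gives $\ell w=0$, hence $\ell|M|^kw=0$ for all $k$. It follows that $\ell|A^jg|=0$ for all $j$. But the input passes through every $e$-register, and the impulse response, which is not zero, through every $x$-register. So each coordinate of $A^jg$ is nonzero for some $j$, and $\ell=0$. This contradiction proves (c).

Assume (c). Let $v=(I-|M|)^{-1}\mathbf 1\ge\mathbf 1$, and let $y^*$ be the fixed point of $f$. Choose $s\ge\norm w$ such that the box $y^*+[-sv,sv]$ contains the intervals of $X_0$. Since $s|M|v+w\le sv$, and $\nabla$ takes hulls of intervals, all iterates stay in this box. This proves (a).
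\end{proof}

\begin{exem}
In Example~\ref{ex:filter}, all row sums of $|A_0^q|$ are at least $1$ for $q\le3$. For $q=4$,
\[
|A_0^4|\begin{pmatrix}2\\1\end{pmatrix}
=\begin{pmatrix}0.882&0.784\\0.5488&0.2156\end{pmatrix}\begin{pmatrix}2\\1\end{pmatrix}
\ge\begin{pmatrix}2\\1\end{pmatrix}.
\]
So $\rho(|A_0^q|)\ge1$ for $q\le4$. The value $q=5$ used in \cite{GP08} is the least possible for $\le$, while Theorem~\ref{thm:linear} applies with $q=1$.
\end{exem}

\subsection{Worst-case threshold and precision}

The limit $X_\infty$ of the $(0,q,\nabla)$-scheme describes the times that are multiples of $q$. To cover all times, let $\mathcal I_q$ be the hull of the intervals of the first register in $U_k$ for $0\le k<q$, and in $F^k(!X_\infty)$ for $q\le k<2q$. Let $\mathcal I$ be the least closed interval that contains all possible outputs $x_k$, $k\ge0$. Since $X_\infty$ is a post-fixpoint above $U_0$, Lemma~\ref{lem:order} gives $\mathcal I\subseteq\mathcal I_q$.

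\begin{theo}\label{thm:threshold}
Let $n\ge2$, $\tau\ge3$ and $q_0=(n-1)\,\tau\ln(\tau\ln\tau)$. Consider the filters of order $n$ whose roots have modulus at most $\ee^{-1/\tau}$.
\begin{enumerate}
\item For all of them, the $(i,q,\nabla)$-scheme converges whenever $q\ge q_0+4(n-1)\tau$.
\item Let $\chi(z)=(z-\ee^{-1/\tau})^n$, $\omega>0$ and $b\ne0$. For every $1\le q\le q_0$ there is no post-fixpoint, and the scheme diverges for every $i$.
\item Let $0<\kappa\le1$ and $q\ge n+2\tau\big(n\ln(28\tau)+\ln(1/\kappa)\big)$. For all of them, the $(0,q,\nabla)$-scheme converges, and $\mathcal I_q$ is at most $1+\kappa$ times as long as $\mathcal I$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $\nu=n-1$ and $\lambda=\ee^{-1/\tau}$. Entry $(l,j)$ of $A_0^q$, for $0\le l,j\le\nu$, is the coefficient of $z^j$ in the remainder of $z^m$ modulo $\chi$, where $m=q+l$.

Let $m\ge n$. For distinct roots, Cramer's rule expresses this coefficient as an alternant divided by the Vandermonde determinant. Up to sign it is therefore a Schur polynomial in the roots, which is homogeneous of degree $m-j$ and has nonnegative coefficients \cite[I.3, I.5]{Macdonald}. By continuity this holds for all roots. So its modulus is at most $\lambda^{m-j}$ times its modulus for $\chi=(z-1)^n$. In that case the remainder is $\sum_{s\le\nu}\binom ms(z-1)^s$, and the coefficient of $z^j$ has modulus
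\[
\binom mj\binom{m-j-1}{\nu-j}\le\binom m\nu\binom\nu j .
\]
For $m<n$ the remainder is $z^m$. In all cases $|A_0^q|_{lj}\le\lambda^{q+l-j}B_{lj}$, for a matrix $B\ge0$ with row sums at most $2^\nu\binom{q+\nu}\nu$. The factors $\lambda^{l-j}$ amount to a diagonal similarity, so
\begin{equation}\label{eq:power}
\rho(|A_0^q|)\le2^\nu\lambda^q\binom{q+\nu}\nu,\qquad
\norm{A_0^q}\le2^\nu\lambda^{q-\nu}\binom{q+\nu}\nu .
\end{equation}
For $\chi=(z-\lambda)^n$, entry $(\nu,\nu)$ of $A_0^q$ is $\lambda^q\binom{q+\nu}\nu$, and this is a lower bound for $\rho(|A_0^q|)$. We put $u=q/\nu$ and $u_0=q_0/\nu$, and use
\[
(1+u)^\nu\le\binom{q+\nu}\nu\le\big(\ee(1+u)\big)^\nu .
\]

1. By \eqref{eq:power} and Proposition~\ref{prop:criterion}, it suffices that $\ln(2\ee(1+u))-u/\tau<0$. At $u=u_0+4\tau$ we have $1+u\le6\tau\ln\tau$, so the inequality follows from $12\ee<\ee^4$. The function is concave and positive at $0$, so it stays negative for larger $u$.

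2. It suffices that $\ln(1+u)\ge u/\tau$. This holds at $0$, and at $u_0$ because $u_0\ge\tau\ln\tau$. By concavity it holds in between.

3. From the series of $(1-z)^{-n}$ we get $\binom{k+\nu}\nu\lambda^{k/2}\le(1-\sqrt\lambda)^{-n}\le(2\tau+1)^n$. Also $2(2\tau+1)/\lambda\le7\tau$. So \eqref{eq:power} gives $\norm{A_0^k}\le(7\tau)^n\ee^{-k/(2\tau)}$, and
\begin{equation}\label{eq:small}
\norm{A_0^k}\le4^{-n}\kappa\qquad(k\ge q-n).
\end{equation}
All operations commute with translations, so we subtract the equilibrium and assume $\mu=0$. Let $(h_j)$ be the impulse response, $S=\omega\sum_j|h_j|$, and $D$ the length of $\mathcal I$. The range of $x_k$ tends to $[-S,S]$, so $[-S,S]\subseteq\mathcal I\subseteq[-D,D]$ and $S\le D/2$. If $\lambda_1,\dots,\lambda_n$ are the roots, then
\[
\sum_jb_jz^{n-j}=\prod_l(1-\lambda_lz)\sum_jh_jz^j,
\qquad\text{hence}\qquad\omega\sum_j|b_j|\le2^nS\le2^{n-1}D .
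\]
Start from any state in the box $[-D,D]^n\times[-\omega,\omega]^n$, and consider an $x$-register after $k\ge q$ steps. The new inputs contribute at most $S$. By \eqref{eq:small}, the initial $x$-registers contribute at most $4^{-n}\kappa D$. The initial $e$-registers act as a forcing term of size at most $2^{n-1}D$ in each of the first $n$ steps, so they contribute at most $n2^{n-1}4^{-n}\kappa D$. The total is at most $S+\kappa D/2\le D$.

The box contains the intervals of $U_0$. As $F$ is exact and $\nabla$ takes hulls, all iterates stay in the box, and they converge. The same estimate, applied to $X_\infty$, gives $\mathcal I_q\subseteq\mathcal I+[-\kappa D/2,\kappa D/2]$.
\end{proof}

\section{Conclusion, related and future work}\label{sec:conclusion}

The cyclic unrolling in the theorem of \cite{GP08} is due to the order chosen there. With substitutions of free symbols, and a join whose perturbation never grows, it disappears for stable filters. For polynomial loops that have a strict invariant, the only unrolling left is the period of the cycle that the nominal trajectory approaches.

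For a given stable linear system, Rakovi\'c et al.\ \cite{RKKM} build arbitrarily tight invariant sets by scaling partial Minkowski sums. The existence of such sets is thus known. Theorem~\ref{thm:linear} shows that a program-independent iteration reaches them from any initial state. The closest algorithm we know is that of M\"uller et al.\ \cite{MFSV}, which iterates zonotopes without joins, enlarging them until a containment test succeeds. Its goal is to enclose the fixpoints of a convergent solver, and we know of no completeness theorem for it. The divergence of boxes on contracting recurrences is studied in \cite{XA}.

Several ingredients of the proofs come from elsewhere. Monotonicity of the product, for other orders, is studied in \cite{GP08,GP09}. Comparison with a strict supersolution, as in Step 2 of the main proof, is a standard device for order-convex maps \cite{Amann}. The extremal role of equal roots for the peaks of difference equations is studied in \cite{PSS}.

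Our results have limits. The new scheme removes the need to guess $q$, but we do not claim that it is faster: the number of symbols grows at each step, and each join solves a linear program. For non-linear loops, completeness is relative to affine arithmetic and to strict invariants, and we give no explicit $i_0$ or $\eta_0$. Tests inside the body and floating-point rounding are not treated. It would be useful to have an abstraction of tests, and a way of removing symbols, that both satisfy Lemma~\ref{lem:transfer}.

\end{document}
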